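\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*),font=\normalfont}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{Quadratic convergence of nonsmooth Levenberg--Marquardt methods under H\"older error bounds with applications to bilevel optimization}
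\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jolaoso, Mehlitz, and Zemkoho proved local fast convergence of a Levenberg--Marquardt method for possibly discontinuous equations whose Newton-derivative has uniformly full column rank. We extend their theorem, for the same iteration, to rank-deficient derivatives and nonisolated solutions. The convergence remains Q-quadratic although the error bound involved may be merely of H\"older type, with any exponent larger than $1/2$. This threshold is sharp. For mixed nonlinear complementarity systems, we show that an error bound does not make the methods based on the maximum or the Fischer--Burmeister function converge fast, and we construct a discontinuous residual to which our theorem applies. We then give a safeguarded method which converges Q-quadratically under a H\"older error bound of exponent larger than $1/2$ and no other regularity assumption. Apart from an explicitly bounded number of safeguard steps, it solves one linear system per iteration. Finally, we obtain quadratic convergence for stationarity systems of bilevel optimization problems in which the penalty parameter is a variable.
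\end{abstract}

\noindent\textbf{MSC:} 49M15, 65H10, 90C30, 90C33

\section{Introduction}\label{sec:intro}

Newton-type methods for nonsmooth equations have been studied since the work of Kummer \cite{Kummer} and of Qi and Sun \cite{QiSun}, and Levenberg--Marquardt (LM) variants followed soon, see \cite{FK}. Building on \cite{HMW}, Jolaoso, Mehlitz, and Zemkoho \cite{JMZ} showed that the local analysis of the LM method needs no Lipschitz continuity once it is based on Newton-differentiability. Their main result, \cite[Theorem~3.2]{JMZ}, requires the Newton-derivative to have uniformly full column rank. This forces the solution to be isolated and a Lipschitzian error bound to hold. Two questions are left open in \cite[Section~6]{JMZ}. Is an error bound sufficient for fast convergence of their methods for complementarity systems? And is there a guarantee for fast convergence in bilevel optimization if the penalty parameter is treated as a variable?

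Let us recall what is known about nonisolated solutions. For smooth equations, a Lipschitzian error bound yields quadratic convergence of the LM method, see \cite{YF,FanYuan}. The nonsmooth case is harder. The framework of \cite{Fischer} works under an error bound but keeps the nonsmoothness in every subproblem. The LP-Newton and constrained LM methods of \cite{FFH13,FFH14} solve a linear or quadratic program in every iteration, and for complementarity systems they converge quadratically under a piecewise error bound, see \cite{FHIS} and the related results in \cite{FS,IUY}. The method of \cite{CD} handles general Lipschitzian mappings under an error bound and a uniform version of semismoothness, but one of its steps may need as many evaluations as there are variables.

Error bounds of H\"older type with an exponent $\delta<1$ have been considered for smooth equations in \cite{AAFV,SRA}, for piecewise smooth equations in \cite{BFR}, and for generalized equations in \cite{LW}. These papers prove superlinear convergence for suitable $\delta$. The orders in the most recent ones, \cite{SRA,LW}, are at most $2\delta$. We are not aware of a result which gives quadratic convergence of an LM method for $\delta<1$.

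Another line of research removes the nonsmoothness by identifying the degenerate indices, following \cite{FFK}. It has been used for isolated solutions of mixed complementarity problems in \cite{DIS} and, together with a proximal point method, for monotone problems in \cite{DYF}. In \cite{BDFL}, LM steps along strata are combined with a stratum correction in semidefinite programming. Our constructions in Section~\ref{sec:mnlcs} borrow the identification idea from this literature.

Our contributions are as follows. Theorem~\ref{thm:main} concerns the unchanged local method of \cite{JMZ}. It contains \cite[Theorem~3.2]{JMZ}, admits nonisolated solutions, and gives Q-quadratic convergence in situations where only a H\"older error bound with $\delta>1/2$ holds. The reason is that a Lipschitzian error bound builds up along the iterates even if it fails around the reference point, see Lemma~\ref{lem:rate}. For complementarity systems, Example~\ref{ex:slow} answers the first question above in the negative, and Theorem~\ref{thm:sat} shows that a different residual restores quadratic convergence under an error bound for the selected equations. In Theorem~\ref{thm:safe}, we obtain Q-quadratic convergence of a safeguarded method under the H\"older error bound alone, for a class of systems which includes all complementarity systems. By Theorem~\ref{thm:count}, the safeguard is used at most three times per complementarity pair if $\delta=1$. Theorem~\ref{thm:bilevel} answers the second question in the affirmative.

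The paper proceeds as follows. Section~\ref{sec:prelim} fixes the notation and collects estimates for one LM step. Section~\ref{sec:local} contains the local theory. Complementarity systems are treated in Section~\ref{sec:mnlcs}, and bilevel optimization in Section~\ref{sec:bilevel}. We close with some remarks in Section~\ref{sec:concl}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the spectral norm, $\mathbb I$ is an identity matrix, and $\mathbb B_\varepsilon(z)$ is a closed ball. For an index set $I$, the diagonal matrix $\mathbb D(I)$ has ones in the positions from $I$ and zeros elsewhere. The singular values of $J\in\R^{q\times p}$ are the square roots of the $p$ eigenvalues of $J^\top J$. By Weyl's inequality, they are $1$-Lipschitz functions of $J$. We write $\alpha\asymp\beta$ if $\alpha=O(\beta)$ and $\beta=O(\alpha)$. A \emph{modulus} is a nondecreasing function $\omega\colon(0,\infty)\to[0,\infty]$ with $\omega(t)\to0$ as $t\downarrow0$.

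Superlinear and quadratic convergence always refer to Q-rates of the iterates. A run which stops at a solution after finitely many steps counts as convergent with any rate.

\subsection{Newton-differentiability}

A mapping $\calF\colon\R^p\to\R^q$ is Newton-differentiable on $M\subset\R^p$ with Newton-derivative $J\colon\R^p\to\R^{q\times p}$ if, for each $z^*\in M$,
\[
\calF(z)-\calF(z^*)-J(z)(z-z^*)=o(\norm{z-z^*})\qquad(z\to z^*).
\]
It is Newton-differentiable of order $1$ if the remainder is $O(\norm{z-z^*}^2)$. No uniformity in $z^*$ is required, and $\calF$ may be discontinuous in every neighborhood of $z^*$. We refer to \cite{HMW,JMZ} for the calculus.

\subsection{Estimates for one Levenberg--Marquardt step}

Given $v\in\R^q$, $J\in\R^{q\times p}$, and $\nu>0$, the \emph{LM step for} $(v,J,\nu)$ is $d:=-(J^\top J+\nu\mathbb I)^{-1}J^\top v$. The comparison argument in part (a) below goes back to \cite{YF}, and the splitting of the singular values in part (b) to \cite{FanYuan}.

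\begin{lemma}\label{lem:step}
Let $d$ be the LM step for $(v,J,\nu)$, and set $\Lambda:=\lambda_{\min}(J^\top J)+\nu$.
\begin{enumerate}
\item For each $\hat d\in\R^p$,
\[
\norm{v+Jd}^2+\nu\norm d^2+\Lambda\norm{d-\hat d}^2\le\norm{v+J\hat d}^2+\nu\norm{\hat d}^2 .
\]
\item Let $\tau\ge0$ and $K>0$ be such that $J$ has no singular value in $(\tau,1/K)$. Then
\begin{equation}\label{eq:linres}
\norm{v+Jd}\le\norm{v-Ju}+\max(\tau,K\nu)\norm u\qquad\text{for all }u\in\R^p.
\end{equation}
If, in addition, $\tau^2\le\Lambda/2$, then
\begin{equation}\label{eq:steplength}
\norm d\le K\norm v+2\tau\norm{v+Jd}/\Lambda .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand the quadratic function $\hat d\mapsto\norm{v+J\hat d}^2+\nu\norm{\hat d}^2$ around its minimizer $d$.

For (b), we have $v+Jd=Wv$ with $W:=\nu(JJ^\top+\nu\mathbb I)^{-1}$ and $\norm W\le1$. The singular values of $WJ$ are $\nu\sigma/(\sigma^2+\nu)\le\min(\sigma,\nu/\sigma)$, where $\sigma$ runs through those of $J$. Writing $v=(v-Ju)+Ju$ gives \eqref{eq:linres}.

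Let $P$ be the orthogonal projector onto the span of the eigenvectors of $J^\top J$ with eigenvalue at most $\tau^2$. Since $\sigma/(\sigma^2+\nu)\le K$ for $\sigma\ge1/K$, we have $\norm{(\mathbb I-P)d}\le K\norm v$. If $P\neq0$, then $\lambda_{\min}(J^\top J)\le\tau^2\le\Lambda/2$, so $\nu\ge\Lambda/2$. From $\nu d=-J^\top(v+Jd)$ and $\norm{PJ^\top}\le\tau$, we get $\norm{Pd}\le2\tau\norm{v+Jd}/\Lambda$.
\end{proof}

\section{A local nonsmooth Levenberg--Marquardt method without full rank}\label{sec:local}

Fix $\calF\colon\R^p\to\R^q$ and $J\colon\R^p\to\R^{q\times p}$, and set
\[
Z:=\calF^{-1}(0),\qquad \rho(z):=\norm{\calF(z)},\qquad E(z,d):=\norm{\calF(z)+J(z)d}+\norm d^2 .
\]
We study \cite[Algorithm~3.1]{JMZ} without any change.

\begin{algorithm}[Local nonsmooth LM method]\label{alg:local}
Choose $z^0\in\R^p$. For $k=0,1,\dots$, stop if $z^k\in Z$. Otherwise, choose $\nu_k>0$, compute the LM step $d^k$ for $(\calF(z^k),J(z^k),\nu_k)$, and set $z^{k+1}:=z^k+d^k$.
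\end{algorithm}

The following lemma turns an error estimate with exponent $1/2$ along an LM sequence into one with exponent $1$. We state it for general data since it is needed again in Section~\ref{sec:safe}.

\begin{lemma}\label{lem:rate}
Let $z^k\to z^*$, where $d^k=z^{k+1}-z^k$ is the LM step for $(v^k,J_k,\nu_k)$ and $v^k\ne0$. Set $e_k:=\norm{z^k-z^*}$, $\rho_k:=\norm{v^k}$, and $\Lambda_k:=\lambda_{\min}(J_k^\top J_k)+\nu_k$. Suppose that, for some $K>0$ and all large $k$, the matrix $J_k$ has no singular value in $(Ke_k,1/K)$, and that
\begin{equation}\label{eq:rate1}
\rho_{k+1}\le\rho_k/4,\qquad e_k^2=O(\rho_k),\qquad e_k^2+\norm{v^k+J_kd^k}=o(\Lambda_k).
\end{equation}
Then $e_k=O(\rho_k)$. If, moreover,
\begin{equation}\label{eq:rate2}
\norm{v^k-J_k(z^k-z^*)}=O(e_k^2),\qquad\nu_k=O(e_k),\qquad\rho_{k+1}=O\bigl(\norm{v^k+J_kd^k}+e_k^2\bigr),
\end{equation}
then $e_{k+1}=O(e_k^2)$.
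\end{lemma}

\begin{proof}
By \eqref{eq:rate1}, we can apply \eqref{eq:steplength} with $\tau=Ke_k$ and obtain $\norm{d^k}\le K\rho_k+e_k/4$ for all large $k$. We consider only such $k$. The numbers $m_k:=\sup_{j\ge k}e_j/\sqrt{\rho_j}$ are finite and nonincreasing. As $\rho_j\le4^{k-j}\rho_k$ for $j\ge k$,
\[
e_k\le\sum_{j\ge k}\norm{d^j}\le\tfrac43K\rho_k+\tfrac12m_k\sqrt{\rho_k}.
\]
We use this inequality for each index $j\ge k$, divide by $\sqrt{\rho_j}$, and take the supremum. This gives $m_k\le\frac43K\sqrt{\rho_k}+\frac12m_k$. Hence $e_k\le m_k\sqrt{\rho_k}\le3K\rho_k$.

Under \eqref{eq:rate2}, estimate \eqref{eq:linres} with $u=z^k-z^*$ yields $\norm{v^k+J_kd^k}=O(e_k^2)$. Therefore $e_{k+1}=O(\rho_{k+1})=O(e_k^2)$.
\end{proof}

We now state our local convergence result. Along a run, we write $\rho_k:=\rho(z^k)$ and $J_k:=J(z^k)$.

\begin{theorem}\label{thm:main}
Let $U$ be a closed ball around $\bar z\in Z$ such that $Z\cap U$ is closed. Assume that the following conditions hold for a modulus $\omega$ and a constant $C\ge1$.
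\begin{enumerate}[label=\textup{(A\arabic*)}]
\item For each $z^*\in Z\cap U$, there is $K>0$ such that, for all $z\notin Z$ near $z^*$, we have $\rho(z)\le K\norm{z-z^*}$, and $J(z)$ has no singular value in $(K\norm{z-z^*},1/K)$.
\item For each $z\in U\setminus Z$, there is $\pi(z)\in Z$ with $E(z,\pi(z)-z)\le\omega(\rho(z))\rho(z)$.
\item If $z\in U\setminus Z$ and $E(z,d)\le\rho(z)/C$, then $\rho(z+d)\le CE(z,d)+\omega(\rho(z))\rho(z)$.
\end{enumerate}
Then, for each $\Gamma\ge1$, there is $\varepsilon>0$ with the following property. If $z^0\in\mathbb B_\varepsilon(\bar z)$ and
\begin{equation}\label{eq:nu}
\frac{\rho_k}{\Gamma}-\lambda_{\min}(J_k^\top J_k)\le\nu_k\le\Gamma\rho_k+\frac{\varepsilon_k\rho_k^2}{\norm{\pi(z^k)-z^k}^2}
\end{equation}
for a null sequence $\{\varepsilon_k\}\subset[0,\varepsilon]$, then Algorithm~\ref{alg:local} converges superlinearly to a point of $Z$.

The convergence is quadratic if, in addition, $\calF$ is Newton-differentiable of order $1$ on $Z\cap U$ with Newton-derivative $J$, \textup{(A3)} holds with $C\rho(z)^2$ in place of $\omega(\rho(z))\rho(z)$, and $\nu_k=O(\rho_k)$.
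\end{theorem}

\begin{proof}
Let $z^k\in U\setminus Z$, and put $\hat d:=\pi(z^k)-z^k$, $\omega_k:=\omega(\rho_k)$, and $\theta_k:=(\omega_k^2+\Gamma\omega_k+\varepsilon_k)^{1/2}$. By (A2) and the upper bound in \eqref{eq:nu},
\[
\norm{\calF(z^k)+J_k\hat d}^2+\nu_k\norm{\hat d}^2\le\theta_k^2\rho_k^2 .
\]
The lower bound in \eqref{eq:nu} says that $\Lambda_k:=\lambda_{\min}(J_k^\top J_k)+\nu_k\ge\rho_k/\Gamma$. Lemma~\ref{lem:step}(a) thus gives $\norm{\calF(z^k)+J_kd^k}\le\theta_k\rho_k$ and $\norm{d^k-\hat d}^2\le\Gamma\theta_k^2\rho_k$. Since $\norm{\hat d}^2\le\omega_k\rho_k$, we find
\begin{equation}\label{eq:chi}
E(z^k,d^k)\le\chi_k\rho_k,\qquad\text{where }\chi_k:=\theta_k+2\omega_k+2\Gamma\theta_k^2 .
\end{equation}

By (A1), $\bar\rho(\varepsilon):=\sup_{\mathbb B_\varepsilon(\bar z)}\rho$ tends to $0$ with $\varepsilon$. Choose $\varepsilon$ so small that $\varepsilon+2\sqrt{\bar\rho(\varepsilon)}$ is less than the radius of $U$, and that $\rho_k\le\bar\rho(\varepsilon)$ and $\varepsilon_k\le\varepsilon$ imply $C\chi_k+\omega_k\le1/4$. In this situation, \eqref{eq:chi} and (A3) yield
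\begin{equation}\label{eq:contraction}
\rho_{k+1}\le(C\chi_k+\omega_k)\rho_k\le\rho_k/4,\qquad\norm{d^k}\le\sqrt{\chi_k\rho_k}\le\sqrt{\rho_k}.
\end{equation}
By induction, all iterates lie in $U$ and satisfy \eqref{eq:contraction}. If the run is infinite, it converges to an interior point $z^*$ of $U$. As $\pi(z^k)\to z^*$, we have $z^*\in Z$.

Since $\rho_k\to0$ and $\varepsilon_k\to0$, we have $\chi_k\to0$. Summing the steps gives $e_k:=\norm{z^k-z^*}=o(\sqrt{\rho_k})$. Together with \eqref{eq:chi} and $\Lambda_k\ge\rho_k/\Gamma$, this verifies \eqref{eq:rate1}. Lemma~\ref{lem:rate} and (A1) now show that $e_k\asymp\rho_k$, and \eqref{eq:contraction} gives $e_{k+1}=o(e_k)$.

In particular, $\norm{d^k}=O(e_k)$. The additional assumptions therefore imply \eqref{eq:rate2}, and Lemma~\ref{lem:rate} yields quadratic convergence.
\end{proof}

Let us discuss the assumptions. The usual choice $\nu_k\asymp\rho_k$ always satisfies \eqref{eq:nu}, so $\pi$ need not be known. Condition (A1) asks for calmness and allows singular values to vanish. By Weyl's inequality, its second part is automatic whenever $J$ is selected from finitely many locally Lipschitzian matrix functions, as it is for piecewise smooth mappings. Condition (A2) holds if
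\[
\norm{z-\pi(z)}=O(\rho(z)^\delta)\ \text{ for some }\delta>\tfrac12,\qquad
\calF(z)-J(z)(z-\pi(z))=O(\norm{z-\pi(z)}^2).
\]
Conditions (A2) and (A3) are modeled on Assumptions~2--4 of \cite{FFH14}, where the error bound is Lipschitzian and no condition on singular values appears.

The exponent $1/2$ is a true threshold. For $\calF(z):=(z^2,0)$ and $J:=\calF'$, conditions (A1) and (A3) hold, and $E(z,-z)=2\rho(z)$. Yet $|z^{k+1}|\ge|z^k|/2$ for every choice of $\nu_k$. Thus the modulus in (A2) cannot be replaced by an arbitrary constant.

Part (a) of the next corollary is \cite[Theorem~3.2]{JMZ}. Part (b) is its analogue for a manifold of solutions.

\begin{corollary}\label{cor:manifold}
Let $\bar z\in Z$, and let $J$ be bounded near $\bar z$.
\begin{enumerate}
\item Let $\calF$ be Newton-differentiable on $\{\bar z\}$ with Newton-derivative $J$, and let the smallest singular value of $J$ be bounded away from zero near $\bar z$. Then, for $z^0$ near $\bar z$ and every null sequence of sufficiently small $\nu_k>0$, Algorithm~\ref{alg:local} converges superlinearly to $\bar z$. The convergence is quadratic if the order of Newton-differentiability is $1$ and $\nu_k=O(\rho_k)$.
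\item Let $M\subset Z$ be a $C^2$-submanifold of dimension $n<p$ containing $\bar z$. Suppose that the $p-n$ largest singular values of $J$ are bounded away from zero near $\bar z$, and that
\begin{equation}\label{eq:uniform}
\calF(z)-J(z)(z-z')=O(\norm{z-z'}^2)
\end{equation}
uniformly for $z\in\R^p$ and $z'\in M$ near $\bar z$. Then, for $z^0$ near $\bar z$ and $\nu_k\asymp\rho_k$, Algorithm~\ref{alg:local} converges quadratically to a point of $M$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $\pi(z):=\bar z$ and $R(z):=\calF(z)-J(z)(z-\bar z)$. As $J$ is bounded and uniformly injective, we have $\rho(z)\asymp\norm{z-\bar z}$ and, for small $d$,
\[
\rho(z+d)=O(\norm{J(z)(z+d-\bar z)})=O\bigl(E(z,d)+\norm{R(z)}\bigr).
\]
Here $\norm{R(z)}=o(\rho(z))$, and $\norm{R(z)}=O(\rho(z)^2)$ if the order is $1$. This gives (A1)--(A3) in the required forms. Near $\bar z$, the left-hand side of \eqref{eq:nu} is negative, and $\rho_k^2/\norm{\bar z-z^k}^2$ is bounded away from zero. Hence all small null sequences $\{\nu_k\}$ satisfy \eqref{eq:nu}.

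(b) For $z\notin M$ near $\bar z$, let $\pi(z)$ be the nearest point in $M$, set $t:=\norm{z-\pi(z)}$, and let $P$ project onto the normal space of $M$ at $\pi(z)$. For each unit tangent vector $u$, there is $z'\in M$ with $z'=\pi(z)+tu+O(t^2)$. Subtracting \eqref{eq:uniform} for $z'$ and for $\pi(z)$ gives $J(z)u=O(t)$. Thus $J(z)-J(z)P=O(t)$. By Weyl's inequality, $n$ singular values of $J(z)$ are $O(t)$, and $J(z)P$ is uniformly injective on the normal space. Consequently,
\[
\norm{Pu}=O(\norm{J(z)u}+t\norm u)\qquad\text{for all }u\in\R^p .
\]
For $u=z-\pi(z)$, this and \eqref{eq:uniform} show that $t\asymp\rho(z)$. So $Z$ coincides with $M$ near $\bar z$, and (A1) and (A2) hold. For $u=z+d-\pi(z)$ with small $d$, we obtain
\[
\rho(z+d)=O(\dist(z+d,M))=O(\norm{Pu}+\norm u^2)=O\bigl(E(z,d)+\rho(z)^2\bigr).
\]
This is the stronger form of (A3), so Theorem~\ref{thm:main} applies.
\end{proof}

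\section{Levenberg--Marquardt methods for mixed nonlinear complementarity systems}\label{sec:mnlcs}

Let $z=(w,\xi)\in\R^{p_1}\times\R^{p_2}=\R^p$, and let $\calH\colon\R^p\to\R^{q_1}$ and $\calG\colon\R^p\to\R^{p_2}$ have locally Lipschitzian derivatives. We consider
\begin{equation}\label{eq:mnlcs}\tag{MNLCS}
\calH(z)=0,\qquad\calG(z)\le0,\quad\xi\ge0,\quad\calG(z)^\top\xi=0,
\end{equation}
with solution set $Z$. With $a(z):=-\calG(z)$ and $b(z):=\xi$, this system reads $c(z)\in\Omega$, where
\[
c:=(\calH,a,b),\qquad\Omega:=\{0\}\times\{(a,b)\mid a\ge0,\ b\ge0,\ a^\top b=0\}.
\]
We call $(a_i,b_i)$ a \emph{pair} of entries of $c$.

The residuals $\calF_{\max}$ and $\calF_\FB$ of \cite{JMZ} consist of $\calH$ and the components $\max(-a_i,-b_i)$ and $\sqrt{a_i^2+b_i^2}-a_i-b_i$, respectively. Their Newton-derivatives are formed by the chain rule, see \cite[Lemmas~4.2 and~4.8]{JMZ}. We have $\norm{\calF_{\max}(z)}\asymp\norm{\calF_\FB(z)}\asymp\dist(c(z),\Omega)$, see \cite[Lemma~4.1]{JMZ} for the first relation. The function $\Psi_\FB:=\frac12\norm{\calF_\FB}^2$ is continuously differentiable.

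\subsection{The maximum and Fischer--Burmeister residuals under an error bound}

Algorithms~4.5 and~4.11 of \cite{JMZ} compute the LM step for $\calF_{\max}$ and $\calF_\FB$, respectively, with $\nu_k\asymp\norm{\calF_\FB(z^k)}$ near solutions. They take the full step whenever $\Psi_\FB(z^k+d^k)\le\kappa\Psi_\FB(z^k)$, where $\kappa\in(0,1)$ is a parameter. We disregard their stopping tolerance. The following example shows that both methods can be slow for affine data. The mechanism is the familiar zigzagging of alternating projections.

\begin{example}\label{ex:slow}
Let $p_1=p_2=1$, $\calH\equiv0\in\R^2$, and $a(z):=\sqrt{1-\gamma^2}\,w-\gamma\xi$ with $\gamma\in(0,1)$. Then $(a,b)$ are linear coordinates on $\R^2$, so a Lipschitzian error bound holds globally. In these coordinates, the Euclidean inner product is a positive multiple of the one with matrix $\left(\begin{smallmatrix}1&\gamma\\\gamma&1\end{smallmatrix}\right)$. In particular, exchanging $a$ and $b$ is an isometry.

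Both residuals satisfy $\calF(z)=J(z)z$, and $J(z)$ has one nonzero row. Hence
\[
z^{k+1}=z^k-\frac{J_k^\top J_kz^k}{\norm{J_k}^2+\nu_k}.
\]
For $\nu_k=0$, this is the orthogonal projection onto $\ker J_k$. It maps the point $(a,b)=s(\tau,-1)$, where $s>0$ and $|\tau|<1$, to $s\,h(\tau)(-1,T(\tau))$ with a continuous function $h$. For $\calF_{\max}$, we have $T\equiv0$. For $\calF_\FB$, with $R:=\sqrt{1+\tau^2}$,
\[
T(\tau)=\frac{R-\tau}{R+1},\qquad -T'(\tau)=\frac{1+R-\tau}{R(R+1)^2}\in\bigl(0,\tfrac12\bigr]\quad\text{for }\tau\ge0 .
\]
In either case, $T$ is a contraction near a fixed point $\tau_*\in[0,1/2)$. Computing the projection gives
\[
h_*:=h(\tau_*)=\frac{\gamma-\gamma_0}{1-\gamma\gamma_0},\qquad\text{where }\gamma_0:=\frac{2\tau_*}{1+\tau_*^2}<1 .
\]
Given $\kappa$, choose $\gamma\in(\gamma_0,1)$ with $h_*^2<\kappa$.

Consider the cone $\{s(\tau,-1)\mid s>0,\ |\tau-\tau_*|\le\varepsilon\}$ and its mirror image, with $\varepsilon>0$ small. For all sufficiently small $\nu_k$, the iteration maps these cones into each other and multiplies $s$ by a factor close to $h_*$. Since $\Psi_\FB$ is symmetric in $(a,b)$, positively homogeneous of degree two, and positive on both cones, every full step is accepted. Thus, from all points of these cones near the origin, the iterates converge to the origin linearly and not superlinearly.
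\end{example}

\subsection{The approach via a discontinuous residual}

We keep Algorithm~\ref{alg:local} and change the residual. Call a set of indices of $c$ \emph{admissible} if it contains all indices of $\calH$ and at least one index from each pair. For $z\in\R^p$, define $I(z)$ as follows. Start with the set $I$ of the indices of $\calH$ and of the smaller entry of each pair, taking $a_i$ in case of a tie. As long as some $i\notin I$ satisfies $c_i(z)\le\norm{c_I(z)}^{1/2}$, add all such indices to $I$. The final set $I(z)$ can be found by sorting the entries of $c(z)$. Put
\[
\calF_\sat(z):=\mathbb D(I(z))c(z),\qquad J(z):=\mathbb D(I(z))c'(z),\qquad\rho(z):=\norm{\calF_\sat(z)} .
\]
By construction,
\begin{equation}\label{eq:margin}
c_i(z)>\sqrt{\rho(z)}\qquad\text{for all }i\notin I(z).
\end{equation}
Thresholds of square-root type are due to \cite{FFK}. Here, the threshold is recomputed from the enlarged residual until it is saturated. This produces the margin \eqref{eq:margin}, and it makes $\calF_\sat$ discontinuous in general.

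\begin{lemma}\label{lem:sat}
\leavevmode
\begin{enumerate}
\item If $A$ is admissible, $\norm{c_A(z)}\le1$, and $c_i(z)>\norm{c_A(z)}^{1/2}$ for all $i\notin A$, then $I(z)\subset A$.
\item We have $\calF_\sat^{-1}(0)=Z$. The mapping $\calF_\sat$ is Newton-differentiable of order $1$ on $Z$ with Newton-derivative $J$, and \textup{(A1)} holds at each point of $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $i\notin A$, its partner $i'$ lies in $A$, and $c_i(z)>\norm{c_A(z)}\ge c_{i'}(z)$. So the initial set is contained in $A$. If $I\subset A$ and $c_i(z)\le\norm{c_I(z)}^{1/2}$, then $i\in A$. The claim follows by induction.

(b) If $\rho(z)=0$, then $z\in Z$ by \eqref{eq:margin}. Conversely, let $z^*\in Z$ and $A:=\{i\mid c_i(z^*)=0\}$. By (a), $I(z)\subset A$ for all $z$ near $z^*$, and so $\calF_\sat(z)=\mathbb D(I(z))(c(z)-c(z^*))$. This gives $\rho(z^*)=0$, calmness, and Newton-differentiability of order $1$. The condition on the singular values follows from Weyl's inequality, applied to the finitely many functions $\mathbb D(I)c'$.
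\end{proof}

For an index set $I$, let $Z_I:=\{z\mid c_I(z)=0\}$. This set need not be contained in $Z$.

\begin{theorem}\label{thm:sat}
Let $\bar z\in Z$. Suppose that, for some modulus $\omega$ and all $z\notin Z$ near $\bar z$,
\begin{equation}\label{eq:feb}
\dist(z,Z_{I(z)})\le\omega(\rho(z))\sqrt{\rho(z)} .
\end{equation}
Then Algorithm~\ref{alg:local}, applied to $\calF_\sat$ with $\nu_k\asymp\rho_k$, converges quadratically to a solution of \eqref{eq:mnlcs} from every starting point near $\bar z$.
\end{theorem}

\begin{proof}
Let $L\ge2$ be a Lipschitz constant of $c$ and $c'$ near $\bar z$, and put $C:=4L^2$. Take $z\notin Z$ near $\bar z$, set $I:=I(z)$, and let $E(z,d)\le\rho(z)/C$. Then
\[
\norm{c_I(z+d)}\le\tfrac L2E(z,d)\le\tfrac14\rho(z),\qquad
c_i(z+d)>\sqrt{\rho(z)}-L\norm d\ge\tfrac12\sqrt{\rho(z)}\quad(i\notin I).
\]
Lemma~\ref{lem:sat}(a) yields $I(z+d)\subset I$, and hence
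\begin{equation}\label{eq:satA3}
\rho(z+d)\le\norm{c_I(z+d)}\le\tfrac L2E(z,d).
\end{equation}
This is (A3), even without its last term.

Let $\pi(z)$ be a nearest point to $z$ in $Z_I$. By \eqref{eq:feb}, $E(z,\pi(z)-z)\le L\,\omega(\rho(z))^2\rho(z)$. Near $\bar z$, we may therefore use \eqref{eq:satA3} with $d=\pi(z)-z$, which shows that $\pi(z)\in Z$. So (A2) holds with the modulus $L\omega^2$. Lemma~\ref{lem:sat}(b) supplies the remaining assumptions of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For $z$ near $\bar z$, we have $\bar z\in Z_{I(z)}$ and $\dist(c(z),\Omega)\le\rho(z)$. Thus, even $\dist(z,Z_{I(z)})=O(\rho(z))$ holds in the following cases.
\begin{enumerate}
\item The mapping $c$ is affine on an affine subspace $\mathcal A\ni\bar z$, and $\dist(z,\mathcal A)=O(\dist(c(z),\Omega))$. Indeed, one projects $z$ onto $\mathcal A$ and then onto the solution set of the consistent linear system $c_{I(z)}=0$ in $\mathcal A$. This covers all affine data, in particular Example~\ref{ex:slow}. It also covers isolated solutions with a Lipschitzian error bound, and Karush--Kuhn--Tucker systems with such a bound and a locally unique primal solution.
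\item For each admissible $I$ with $c_I(\bar z)=0$, the matrix $c_I'$ has constant rank near $\bar z$. Here, the constant rank theorem applies.
\end{enumerate}
\end{remark}

Exponents strictly between $1/2$ and $1$ occur already for quadratic data.

\begin{example}\label{ex:hoelder}
Let $w=(s,t)$, $\xi\in\R^3$, $\calH(z):=(st,\xi)$, $a(z):=(s^2-t,\,s^2+t,\,s)$, and $\bar z:=0$. Then $Z=\{z\mid s\ge0,\ t=0,\ \xi=0\}$, and $r(z):=\dist(c(z),\Omega)$ satisfies
\[
r(z)\asymp|st|+\norm\xi+\max(|t|-s^2,0)+\max(-s,0).
\]
If $|t|\ge2s^2$, then $|t|=O(r(z))$. Otherwise, $|t|^{3/2}\le\sqrt2|st|$. Hence $\dist(z,Z)=O(r(z)^{2/3})$. The points with $s>0$, $t=s^2$, and $\xi=0$ show that $2/3$ is the best exponent.

Now let $z$ be near $0$, and write $\rho=\rho(z)$ and $I=I(z)$. If $s\le\sqrt\rho$, then $a_3$ is selected, so $|s|\le\rho$. Negative entries are always selected, so $|t|\le s^2+\rho$, and we get $\dist(z,Z_I)\le\norm z=O(\rho)$.

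Let $s>\sqrt\rho$. Then $a_3$ is not selected. The entries $a_1$ and $a_2$ are not both selected, as $a_1+a_2=2s^2>2\rho$. If only $a_1$ were selected, then $|s^2-t|\le\rho<s^2$ and $\rho<a_2^2<9s^4$. This would give $t\ge s^2/2$ and $\rho\ge s^3/2$, which is impossible for small $s$. By symmetry, neither entry is selected. Thus $s^2>\sqrt\rho\ge\sqrt{s|t|}$, which yields $|t|<s^3$ and $\rho\ge|t|^{4/3}$. As $(s,0,0)\in Z_I$, we obtain $\dist(z,Z_I)=O(\rho^{3/4})$.

So Theorems~\ref{thm:main} and~\ref{thm:sat} apply. For $s>0$, $t=s^3/4$, and $\xi=0$, however, we have $\rho=s^4/4$ and $\dist(z,Z)=s^3/4$. Hence $\calF_\sat$ does not provide a Lipschitzian error bound either.
\end{example}

\subsection{A safeguarded method under a H\"older error bound alone}\label{sec:safe}

Condition \eqref{eq:feb} concerns the selected equations. We now construct a method which needs an error bound only for the system itself. The complementarity structure is inessential here, so we consider any system $c(z)\in\Omega$, with solution set $Z$, such that $c'$ is locally Lipschitzian and there are closed sets
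\[
\emptyset=\Omega_{-1}\subset\Omega_0\subset\dots\subset\Omega_\ell=\Omega
\]
for which $\Omega_j$ is a $C^3$-submanifold near each point of $\Omega_j\setminus\Omega_{j-1}$. Every closed semialgebraic set has such a filtration, given by the skeletons of a stratification, see \cite[Section~9.1]{BCR}. This covers equations $h(c(z))=0$ with a possibly discontinuous semialgebraic mapping $h$ whose zero set is closed. For \eqref{eq:mnlcs}, we let $\Omega_j$ consist of the points of $\Omega$ with at most $j$ nonzero entries. Projections onto these sets are computed by sorting.

Let $r\colon\R^p\to[0,\infty)$ satisfy $r(z)\asymp\dist(c(z),\Omega)$, and write $r_k:=r(z^k)$. We use the tolerances
\[
\eta_k:=\frac{1}{4+\max(0,-\ln r_k)}\le\frac14 ,
\]
which decrease to zero with $r_k$, but more slowly than any positive power of $r_k$.

\begin{algorithm}[Safeguarded LM method]\label{alg:safe}
Choose $z^0\in\R^p$ and a safeguard $S\colon\R^p\setminus Z\to\R^p$. For $k=0,1,\dots$, stop if $r_k=0$. Otherwise, proceed as follows.
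\begin{enumerate}[label=\arabic*.]
\item Set $\tau_k:=\eta_k$ if iteration $k-1$ exists and was successful, and $\tau_k:=\eta_k^2$ otherwise.
\item Find the smallest $j$ with $\dist(c(z^k),\Omega_j)\le\sqrt{r_k}$. If there is none, go to Step~5.
\item Let $y^k$ be a nearest point to $c(z^k)$ in $\Omega_j$, and let $P_k$ project onto the normal space of $\Omega_j$ at $y^k$. Compute the LM step $d^k$ for $(c(z^k)-y^k,\,P_kc'(z^k),\,r_k)$.
\item If $\norm{d^k}\le\tau_k\sqrt{r_k}$ and $r(z^k+d^k)\le\tau_kr_k$, call the iteration \emph{successful}, set $z^{k+1}:=z^k+d^k$, and skip Step~5.
\item Set $z^{k+1}:=S(z^k)$.
\end{enumerate}
\end{algorithm}

By minimality of $j$, we have $y^k\notin\Omega_{j-1}$, so $P_k$ is well defined. The two tolerances in Step~1 prevent successful and unsuccessful iterations from alternating forever. We consider two safeguards, each with its own assumption at a point $\bar z\in Z$.

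\begin{enumerate}[label=(S\arabic*)]
\item Choose nonempty closed sets $\Omega(z)\subset\Omega$, and let $S(z):=z+d$, where
\[
d\in\argmin_{d'}\ \dist\bigl(c(z)+c'(z)d',\Omega(z)\bigr)^2+r(z)\norm{d'}^2 .
\]
Assume that $\dist(z,c^{-1}(\Omega(z)))=O(r(z)^\delta)$ near $\bar z$ for some $\delta\in(1/2,1]$.
\item For \eqref{eq:mnlcs} and $r:=\norm{\calF_\FB}$, let $S(z):=z-\alpha\nabla\Psi_\FB(z)$, where $\alpha\in\{1,\frac12,\frac14,\dots\}$ is maximal with $\Psi_\FB(S(z))\le\Psi_\FB(z)-\frac\alpha2\norm{\nabla\Psi_\FB(z)}^2$. Assume that $\Psi_\FB(z)^\theta=O(\norm{\nabla\Psi_\FB(z)})$ near $\bar z$ for some $\theta\in[1/2,3/4)$, and put $\delta:=2(1-\theta)$.
\end{enumerate}

For $\Omega(z)\equiv\Omega$, the assumption in (S1) is just the H\"older error bound $\dist(z,Z)=O(r(z)^\delta)$. The algorithm uses neither $\delta$ nor $\theta$.

\begin{lemma}\label{lem:safeguard}
Under \textup{(S1)} or \textup{(S2)}, there are $\gamma>0$ and a closed ball $U$ around $\bar z$ such that, for all $z\in U\setminus Z$,
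\begin{equation}\label{eq:S}
\norm{S(z)-z}\le\gamma\bigl(r(z)^\delta-r(S(z))^\delta\bigr),\qquad r(S(z))\le r(z)-r(z)^2/\gamma .
\end{equation}
Under \textup{(S1)}, we even have
\begin{equation}\label{eq:S1}
\norm{S(z)-z}=O(r(z)^\delta),\qquad r(S(z))=O(r(z)^{\delta+1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=r(z)$. Under (S1), compare $d$ with the step to a nearest point of $c^{-1}(\Omega(z))$. The optimal value is then seen to be $O(r^{4\delta}+r^{1+2\delta})=O(r^{1+2\delta})$. Hence $\norm d=O(r^\delta)$ and $r(z+d)=O(r^{\delta+1/2}+\norm d^2)=O(r^{\delta+1/2})$. This is \eqref{eq:S1}. It gives $r(S(z))\le r/2$ near $\bar z$, and \eqref{eq:S} follows.

Under (S2), we use the classical argument of \L ojasiewicz, cf.\ \cite{AMA}. The squared Fischer--Burmeister function is smooth off the origin and positively homogeneous of degree two, so $\nabla\Psi_\FB$ is locally Lipschitzian. Thus $\alpha$ is bounded away from zero near $\bar z$. With $\psi:=\Psi_\FB(z)$ and $\psi_+:=\Psi_\FB(S(z))$, concavity gives
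\[
\psi^{1-\theta}-\psi_+^{1-\theta}\ge(1-\theta)\psi^{-\theta}(\psi-\psi_+)\ge\tfrac{1-\theta}2\,\psi^{-\theta}\norm{\nabla\Psi_\FB(z)}\,\norm{S(z)-z}.
\]
This proves the first inequality in \eqref{eq:S}. The second one follows from $r^3=O(\psi^{2\theta})=O(\psi-\psi_+)$ and $\psi-\psi_+\le r\,(r-r(S(z)))$.
\end{proof}

\begin{theorem}\label{thm:safe}
Let \textup{(S1)} or \textup{(S2)} hold at $\bar z\in Z$. Then there is a neighborhood $V$ of $\bar z$ such that every run of Algorithm~\ref{alg:safe} with an iterate in $V$ converges quadratically to a point of $Z$, and only finitely many of its iterations are unsuccessful.
\end{theorem}

\begin{proof}
We consider only the iterations from the given iterate in $V$ on.

\emph{Convergence.} As long as the iterates lie in the ball $U$ of Lemma~\ref{lem:safeguard}, $r_k$ and $\eta_k$ are nonincreasing. By \eqref{eq:S}, the unsuccessful steps from index $k$ on have total length at most $\gamma r_k^\delta$. Each successful step divides $r$ by at least $4$, so the successful steps have total length at most $2\eta_k\sqrt{r_k}$. For small $V$, the iterates therefore stay in $U$ and converge to some $z^*$. Either infinitely many iterations are successful, or the second inequality in \eqref{eq:S} holds from some index on, or the run stops. In each case $r_k\to0$, so $z^*\in Z$. With $e_k:=\norm{z^k-z^*}$, we have
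\begin{equation}\label{eq:tail}
e_k\le\gamma r_k^\delta+2\eta_k\sqrt{r_k}.
\end{equation}
From now on, let the run be infinite. Since $\delta>1/2$, \eqref{eq:tail} gives $e_k=o(\sqrt{r_k})$.

\emph{Identification.} Let $c(z^*)\in\Omega_j\setminus\Omega_{j-1}$. Then $\dist(c(z^k),\Omega_j)=O(e_k)=o(\sqrt{r_k})$, while $\dist(c(z^k),\Omega_{j-1})$ is eventually bounded away from zero. So Step~2 selects $j$ for all large $k$.

Near $c(z^*)$, the projection $\Pi$ onto the $C^3$-manifold $\Omega_j$ is single-valued and of class $C^2$, and $\mathbb I-\Pi'(y)$ is the projector $P(y)$ onto the normal space for $y\in\Omega_j$, see \cite{DH}. Put
\[
v(z):=c(z)-\Pi(c(z)),\qquad J(z):=P(\Pi(c(z)))c'(z).
\]
For large $k$, $d^k$ is the LM step for $(v^k,J_k,r_k)$, where $v^k:=v(z^k)$ and $J_k:=J(z^k)$. Near $z^*$, we have $r(z)=O(\norm{v(z)})$. The functions $v'$ and $J$ are Lipschitzian near $z^*$ and agree at $z^*$. Hence
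\begin{equation}\label{eq:taylor}
v(z^k+d)=v^k+J_kd+O(e_k^2)\qquad\text{for }\norm d\le2e_k .
\end{equation}
As $v(z^*)=0$, Lemma~\ref{lem:step}(a) with $\hat d=z^*-z^k$ gives, for large $k$,
\begin{equation}\label{eq:trial}
\norm{v^k+J_kd^k}^2+r_k\norm{d^k}^2\le O(e_k^4)+r_ke_k^2\le2r_ke_k^2 .
\end{equation}
Together with \eqref{eq:taylor}, this shows that
\begin{equation}\label{eq:test}
\frac{\norm{d^k}}{\sqrt{r_k}}+\frac{r(z^k+d^k)}{r_k}+\frac{\norm{v(z^k+d^k)}}{r_k}=O\Bigl(\frac{e_k}{\sqrt{r_k}}\Bigr).
\end{equation}

\emph{Acceptance.} Suppose that only finitely many iterations are successful. Then $e_k\le\gamma r_k^\delta$ for large $k$, so the right-hand side of \eqref{eq:test} is $o(\eta_k^2)$. The test in Step~4 is then passed for all large $k$, a contradiction. Hence infinitely many iterations are successful.

Let iteration $k$ be unsuccessful, and let $i>k$ be the next successful one. Then $\tau_i=\eta_i^2\le\eta_k^2$, so $\norm{d^i}\le\eta_k^2\sqrt{r_k}$ and $r_{i+1}\le\eta_k^2r_k$. The later successful steps have total length at most $2\eta_k\sqrt{r_{i+1}}\le2\eta_k^2\sqrt{r_k}$. Therefore
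\[
e_k\le\gamma r_k^\delta+3\eta_k^2\sqrt{r_k}=O(\eta_k^2\sqrt{r_k}).
\]
If $k$ is large, \eqref{eq:test} shows that the test with tolerance $\eta_k$ would have been passed. So iteration $k-1$ was unsuccessful as well. In other words, for large $k$, a successful iteration is followed by a successful one. Consequently, all iterations with large index are successful.

\emph{Rate.} We apply Lemma~\ref{lem:rate} to the tail of the run, with $\rho_k:=\norm{v^k}$ and $\nu_k=r_k$. The condition on the singular values holds because $J$ is Lipschitzian. We have $0<r_k=O(\rho_k)$ and $\Lambda_k\ge r_k$. Thus \eqref{eq:rate1} follows from $e_k=o(\sqrt{r_k})$, \eqref{eq:trial}, and \eqref{eq:test}. Finally, \eqref{eq:rate2} follows from \eqref{eq:taylor} and $r_k=O(e_k)$.
\end{proof}

The safeguard in (S1) is more expensive than a linear system. For complementarity systems, the number of its uses has a bound which depends neither on the starting point nor on the limit.

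\begin{theorem}\label{thm:count}
For \eqref{eq:mnlcs}, let \textup{(S1)} hold at $\bar z\in Z$, and let $n_\delta$ be the smallest integer with $(\delta+\frac12)^{n_\delta}>\delta+\frac32$. If $V$ is small enough, then every run of Algorithm~\ref{alg:safe} with $z^0\in V$ has at most $n_\delta p_2$ unsuccessful iterations. For $\delta=1$, this bound is $3p_2$.
\end{theorem}

\begin{proof}
All constants in this proof are independent of the run, and all $r_k$ can be made as small as we wish by shrinking $V$. Let $z^*$ be the limit or the last iterate, and put $\beta:=(2\delta+1)/4\in(1/2,\delta]$. Let iteration $k$ be unsuccessful. By \eqref{eq:S1} and \eqref{eq:tail},
\[
e_k\le\norm{z^{k+1}-z^k}+e_{k+1}=O(r_k^\delta+\sqrt{r_{k+1}})=O(r_k^\beta).
\]
We claim that some entry of $c(z^*)$ lies in the interval $W_k:=(r_k^{\beta+1/2},\,3\sqrt{r_k}\,]$.

Suppose not. Let $y\in\Omega$ arise from $c(z^*)$ by setting all entries of size at most $r_k^{\beta+1/2}$ to zero. Let $j$ be the number of nonzero entries of $y$, and let $I$ be the index set of its zero entries. The nonzero entries exceed $3\sqrt{r_k}$, and $\norm{c(z^k)-y}=O(r_k^\beta)\le\sqrt{r_k}$. Hence $\dist(c(z^k),\Omega_{j-1})>2\sqrt{r_k}$, and Step~2 selects $j$. As $\norm{y^k-y}\le2\sqrt{r_k}$, the points $y^k$ and $y$ have the same support. Thus $P_k=\mathbb D(I)$ and $c(z^k)-y^k=\mathbb D(I)c(z^k)$. Moreover,
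\[
\norm{c_I(z^k)+c_I'(z^k)(z^*-z^k)}\le\norm{c_I(z^*)}+O(e_k^2)=O(r_k^{\beta+1/2}).
\]
Lemma~\ref{lem:step}(a) now gives $\norm{d^k}=O(r_k^\beta)$ and, after a Taylor expansion, $\norm{c_I(z^k+d^k)}=O(r_k^{\beta+1/2})$. The entries outside $I$ remain positive, so $r(z^k+d^k)=O(r_k^{\beta+1/2})$. Since $r_k^{\beta-1/2}/\eta_k^2\to0$ as $r_k\to0$, iteration $k$ is successful. This contradiction proves the claim.

Let $n:=n_\delta$, and suppose that one entry of $c(z^*)$ lies in $W_k$ for $n+1$ unsuccessful iterations $k_0<\dots<k_n$. By \eqref{eq:S1} and the monotonicity of $\{r_k\}$,
\[
r_{k_0}^{2\beta+1}<9\,r_{k_n}=O\bigl(r_{k_0}^{(2\beta)^n}\bigr).
\]
As $(2\beta)^n>2\beta+1$, this is impossible for small $V$. Since $c(z^*)$ has at most $p_2$ nonzero entries, the bound follows.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For \eqref{eq:mnlcs}, the set $\Omega$ is a union of $2^{p_2}$ convex cones, so the safeguard with $\Omega(z)\equiv\Omega$ is a combinatorial problem. If $\Omega(z)$ is one of these cones nearest to $c(z)$, it is a single convex quadratic program. Then (S1) follows, with $\delta=1$, from the piecewise error bound of \cite{FHIS}, i.e., from error bounds for the systems $c(z)\in\Omega'$ for all these cones $\Omega'$ containing $c(\bar z)$. Under that assumption, we solve at most $3p_2$ quadratic programs in total, whereas the methods in \cite{FHIS} solve a linear or quadratic program in each iteration.
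\item With the gradient safeguard, Algorithm~\ref{alg:safe} is a globalized method of the same kind as \cite[Algorithm~4.5]{JMZ}. From any starting point, each accumulation point is stationary for $\Psi_\FB$. Indeed, either infinitely many iterations are successful and $r_k\to0$, or the tail of the run is the gradient method with Armijo steps. The assumptions of \cite[Theorem~4.6(c)]{JMZ} imply $\norm{z-\bar z}=O(r(z))$. Since $\nabla\Psi_\FB(z)^\top(z-\bar z)=r(z)^2+O(r(z)\norm{z-\bar z}^2)$, they imply (S2) with $\theta=1/2$.
\item The equation $z^2=0$ shows that neither $\delta=1/2$ nor $\theta=3/4$ can be admitted in Theorem~\ref{thm:safe}. In Example~\ref{ex:hoelder}, the theorem applies with $\delta=2/3$.
\end{enumerate}
\end{remark}

\section{Applications in optimistic bilevel optimization}\label{sec:bilevel}

Consider the problem of minimizing $F(x,y)$ subject to $G(x,y)\le0$ and $y\in\argmin_{y'}\{f(x,y')\mid g(x,y')\le0\}$, where all data have locally Lipschitzian second derivatives. With $w=(x,y)$, the stationarity system of \cite[Section~5.1]{JMZ} is
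\begin{equation}\label{eq:kkt}
\begin{gathered}
\nabla_wL(w,\mu,\nu,\hat\nu,\lambda)=0,\qquad\nabla_yf(w)+g_y'(w)^\top\hat\nu=0,\qquad\lambda\ge0,\\
0\le\mu\perp G(w)\le0,\qquad0\le\nu\perp g(w)\le0,\qquad0\le\hat\nu\perp g(w)\le0,
\end{gathered}
\end{equation}
where $L:=F+\mu^\top G+(\nu-\lambda\hat\nu)^\top g$. In \cite[Section~5.1.2]{JMZ}, it is written in the form \eqref{eq:mnlcs} with variable $\lambda$ in two ways: by adding the pair $(0,\lambda)$, or by substituting $\lambda=\zeta^2$. We use the following conditions at a solution of \eqref{eq:kkt} with $\lambda>0$.
\begin{enumerate}[label=(B\arabic*)]
\item The gradients $\nabla_yg_i(w)$ of the active lower-level constraints are linearly independent, and so are the gradients $\nabla G_i(w)$ and $\nabla g_i(w)$ of all active constraints.
\item The matrix $\nabla^2_{ww}L$ is positive definite on the subspace orthogonal to all $\nabla G_i(w)$ with $\mu_i>0$ and all $\nabla g_i(w)$ with $\nu_i+\hat\nu_i>0$.
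\item If $g_i(w)=\hat\nu_i=0$, then $\nu_i>0$.
\end{enumerate}
For \emph{fixed} $\lambda$, (B1) and (B2) imply that the Newton-derivative of $\calF_{\max}$ is uniformly injective near the solution, and (B1)--(B3) imply the same for $\calF_\FB$, see \cite[Theorems~5.3 and~5.4, Lemmas~4.4 and~4.9]{JMZ}. For variable $\lambda$, this cannot hold, because the shift
\begin{equation}\label{eq:shift}
(\nu,\lambda)\mapsto(\nu+t\hat\nu,\lambda+t),\qquad t>0,
\end{equation}
maps solutions to solutions. Corollary~\ref{cor:manifold}(b) covers this situation.

\begin{theorem}\label{thm:bilevel}
Let $\bar z$ solve \eqref{eq:kkt} with $\lambda>0$, in either formulation with variable $\lambda$. Assume that \textup{(B1)} and \textup{(B2)} hold and that $\hat\nu_i>0$ implies $\nu_i>0$. Then \cite[Algorithm~4.5]{JMZ} converges quadratically to a solution of \eqref{eq:kkt} once an iterate is sufficiently close to $\bar z$. If \textup{(B3)} holds as well, the same is true for \cite[Algorithm~4.11]{JMZ}.
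\end{theorem}

\begin{proof}
Let $M$ be the smooth curve obtained from $\bar z$ by \eqref{eq:shift} with small $|t|$. By the assumption on the multipliers, $M$ consists of solutions, and each entry of $c$ which vanishes at $\bar z$ vanishes on $M$.

We verify \eqref{eq:uniform} for each component of the residual. The components from $\calH$ and from pairs with a positive entry at $\bar z$ have Lipschitzian derivatives near $\bar z$, so Taylor's formula applies. Any other pair $u:=(a_i,b_i)$ vanishes on $M$. Its component is $\varphi(u(z))$, where $\varphi$ has a bounded Newton-derivative with $\varphi(u)=D_N\varphi(u)u$. For $z'\in M$, the remainder in \eqref{eq:uniform} is therefore
\[
D_N\varphi(u(z))\bigl(u(z)-u(z')-u'(z)(z-z')\bigr)=O(\norm{z-z'}^2).
\]

Delete from $J(z)$ the column of $\lambda$ or $\zeta$ and, in the first formulation, the row of the pair $(0,\lambda)$. What remains is the Newton-derivative of the system in which $\lambda$ is fixed at its current value. It differs by $O(\norm{z-\bar z})$ from the one in which $\lambda$ is fixed at its value at $\bar z$, so it is uniformly injective near $\bar z$. Hence the $p-1$ largest singular values of $J$ are bounded away from zero, and Corollary~\ref{cor:manifold}(b) applies with $n=1$.

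By \eqref{eq:contraction}, all quotients $\rho_{k+1}/\rho_k$ of the local method are arbitrarily small if it is started close enough to $\bar z$. Since the two residuals are equivalent, the ratio test accepts every full step. The globalized methods thus coincide with Algorithm~\ref{alg:local}.
\end{proof}

The additional assumption on the multipliers is mild. The shift \eqref{eq:shift} preserves (B1)--(B3), and after any such shift, $\hat\nu_i>0$ implies $\nu_i>0$. So Theorem~\ref{thm:bilevel} applies at all points of the resulting ray of solutions, except possibly its endpoint.

\section{Concluding remarks}\label{sec:concl}

We have extended the local convergence theorem of \cite{JMZ} to rank-deficient Newton-derivatives and nonisolated solutions, and we have seen that the quadratic rate survives under H\"older error bounds with exponent above $1/2$. For complementarity systems, an error bound does not suffice for the methods based on the maximum and Fischer--Burmeister residuals, but it does suffice for Algorithm~\ref{alg:safe}.

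The results have limits. The constant in the quadratic rate, and the index from which it is attained, may depend on the limit of the iterates. For general Newton-differentiable mappings, Theorem~\ref{thm:main} needs more than an error bound, and Example~\ref{ex:slow} shows that this is unavoidable for Algorithm~\ref{alg:local}. Under the error bound alone, our safeguard is combinatorial, and it would be useful to know for which problem classes the error bound already implies (S2). We have not tested the methods numerically.

\end{document}
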